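# The Size of nth-Order Bias Aggregations for Multi-chain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how small a finite multi-chain Markov decision process (MDP) can be made without losing its biases of orders $0,\ldots,n$. We retain a set of $k$ states that contains every state offering a choice and is reached from every other state, and we seek an ordinary MDP with the same policies. Whatever the size of the original model, we construct one with at most $k(n+2)$ states. At the retained states, its biases up to order $n$ are related to the original ones by a triangular affine map common to all policies, so it has the same $l$th-bias optimal policies for every $l\le n$. In the worst case, no model with fewer than $k(n+1)$ states admits such a map. If the biases must keep their numerical values, then $k$ states suffice for $n=0$, but for $n\ge1$ and $k,H\ge2$ the worst-case size is $\Theta(knH)$. Here $H$ bounds the mean time to reach the retained set, conditioned on the state reached.

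**Key Words:** Data transformation, Markov decision processes, moment matching, $n$th-bias optimality, policy iteration, time aggregation.

## 1 Introduction

This paper studies the reduction of Markov decision processes (MDPs) under the $n$th-bias optimality criteria. In many large systems, decisions are taken at only a few states. We determine how many states are needed to represent the rest of the system, when the reduced model must again be an MDP and must account for the first $n$ biases of every policy.

The question comes from the work of Cao and Zhang [4]. They define the $n$th bias, relate it to Veinott's sensitive discount criteria [14], optimize it by one-phase policy iteration, and mention the aggregation of high-order potentials as a direction for research. For the average performance ($n=0$), the answer is classical. One observes the process only at the $k$ retained states [3, 7], and Schweitzer's data transformation [13] turns the resulting semi-Markov model into an MDP with $k$ states.

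This procedure already fails for the first bias, which depends on the variability of the passage times and on when the rewards are received. Denardo [5] showed how to treat such moments within a semi-Markov model. Reproducing them with a small Markov chain is harder, because a nearly deterministic delay needs many states [1]. To our knowledge, no bound on the size of the reduced MDP that is independent of the original size has been given for the higher orders.

We obtain three results. All of them concern finite MDPs in which the $k$ retained states include the decision states and are reached from everywhere.

First, $k(n+2)$ states always suffice if the biases may undergo one triangular affine map, the same for all policies. The reduced model has the same optimal policies at orders $0,\ldots,n$, and the policy iteration algorithms of [4] have the same improvement steps at orders $0,\ldots,n-1$. The main idea is to run the system on a common random clock whose fluctuations dominate those of every passage time.

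Second, $k(n+1)$ states are necessary for some models with large action sets. The construction is therefore optimal in the worst case to within one state per retained state.

Third, the change of clock cannot be omitted. To keep the numerical values of the biases, the worst-case number of states is $\Theta(knH)$ for $n\ge1$ and $k,H\ge2$, where $H$ bounds the conditional mean passage times. This number is independent of the original size, but it is not bounded in terms of $k$ and $n$.

Section 2 defines the two kinds of aggregation. Section 3 derives the bias equations on the retained states. Section 4 gives the aggregation algorithm and its lower bound, and Section 5 treats exact aggregation. Section 6 compares the results with earlier work, and Section 7 concludes. Two proofs are placed in the appendices.

## 2 Nth-Order Aggregations

Consider a discrete-time MDP with a finite state space $S$, finite action sets $A_i$, transition probabilities $p_a(i,j)$ and rewards $r(i,a)$. Let $D$ be the set of stationary deterministic policies. A policy $d$ has transition matrix $P_d$, Cesaro limit $P_d^*$ and reward vector $r_d$. The chain may be periodic and may have several recurrent classes. Following [4], the biases of $d$ are

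$$g_0^d=P_d^*r_d,\qquad g_1^d=Z_d(r_d-g_0^d),\qquad g_{l+1}^d=-Z_dg_l^d\quad(l\ge1),$$

where $Z_d=(I-P_d+P_d^*)^{-1}$. Set $D_{-1}=D$. The set $D_l$ of *$l$th-bias optimal* policies consists of the members of $D_{l-1}$ that maximize $g_l^d(i)$ over $D_{l-1}$ at every state $i$. It is never empty [4, 14].

We collect the biases in a power series. Throughout the paper,

$$z:=\frac1{1+s},\qquad\text{so that}\quad 1-z=sz.$$

By the expansion of Miller and Veinott [12], for small $s>0$,

$$w^d:=s\sum_{t\ge0}z^{t+1}P_d^{\,t}r_d=\sum_{l\ge0}g_l^d\,s^l. \tag{1}$$

We write $f\equiv_n f_1$ if the power series $f$ and $f_1$ have the same coefficients of $s^0,\ldots,s^n$.

For $a\in A_i$, define the *gap*

$$G^d(i,a):=s\,[r(i,a)-w^d(i)]+\sum_{j\in S}p_a(i,j)\,[w^d(j)-w^d(i)]. \tag{2}$$

By (1), $G^d(i,d(i))=0$. The coefficients of the gap are the quantities tested in [4]. For $d\in D_{l-1}$, the $l$th-bias policy iteration algorithm accepts $a$ as an improvement at $i$ exactly when the first nonzero coefficient of $G^d(i,a)$ is positive and has index $l$ or $l+1$.

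Now fix a set $C\subseteq S$ of $k\ge1$ *retained states*. We make the following assumption on the original MDP throughout.

**Assumption.** *Every state outside $C$ has a single action, and from every such state the chain reaches $C$ with probability one.*

For example, $C$ may consist of the decision states and one state from each closed class that contains no decision state.

A *reduced model* is any finite MDP whose state space contains $C$, with the same action sets on $C$ and a single action at every other state. Its transition probabilities and rewards are unrestricted. Its policies are identified with $D$, and its quantities carry a tilde. We call it an *$n$th-order aggregation* if there are constants $b_l$ and $B_{lm}$, with $B_{ll}>0$, such that

$$\tilde g_l^d(i)=b_l+\sum_{m=0}^lB_{lm}\,g_m^d(i),\qquad d\in D,\ i\in C,\ 0\le l\le n. \tag{3}$$

Since (3) is invertible, the original biases of every policy on $C$ can be recovered up to order $n$. The aggregation is *exact* if $\tilde g_l^d(i)=g_l^d(i)$ in (3).

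Two facts will be used repeatedly. First, suppose that policies $d$ and $h$ of a finite MDP agree outside a set $Y$, and let $T_Y$ be its hitting time. For $x\notin Y$, the Markov property gives

$$w^h(x)-w^d(x)=\sum_{y\in Y}E_x^d\big[z^{T_Y};\,T_Y<\infty,\ X_{T_Y}=y\big]\,[w^h(y)-w^d(y)]. \tag{4}$$

The expectations are analytic at $s=0$, because $T_Y$ has a geometric tail on the event that it is finite.

Second, the coefficient of $s^l$ in $z^t$ is a polynomial in $t$ of degree exactly $l$. Hence the coefficients of $s^0,\ldots,s^m$ in $\sum_t\mu(t)z^t$ determine, and are determined by, the moments of $\mu$ of orders $0,\ldots,m$. By the Vandermonde determinant, any $m+1$ distinct powers of $z$ form a basis of the power series modulo $s^{m+1}$.

**Lemma 1** *An $n$th-order aggregation satisfies $\tilde D_l=D_l$ for $0\le l\le n$.*

*Proof:* Suppose that $\tilde D_{l-1}=D_{l-1}$, which is true for $l=0$. In either model, all policies in this set have the same biases of orders below $l$. Take the coefficient of $s^l$ in (4) with $Y=C$. It shows that the difference of the $l$th biases of two such policies, at a state outside $C$, is a nonnegative combination of the differences on $C$. Thus, in either model, it suffices to maximize the $l$th bias on $C$. There, by (3), $\tilde g_l^d(i)-B_{ll}g_l^d(i)$ does not depend on $d\in D_{l-1}$. Hence $\tilde D_l=D_l$. □

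## 3 Bias Equations on the Retained States

Let $T:=\min\{t\ge1:X_t\in C\}$, and let $r_t$ be the reward at time $t$. Start the process at $i\in C$ with action $a$, and define

$$\tau:=E\sum_{t=1}^Tz^t,\qquad \varphi_j:=E[z^T;X_T=j]\quad(j\in C),\qquad R:=E\sum_{t=0}^{T-1}z^{t+1}r_t. \tag{5}$$

These functions are analytic at $s=0$. They depend on $(i,a)$ but not on the policy, and they satisfy

$$s\tau+\sum_{j\in C}\varphi_j=1. \tag{6}$$

More generally, a *row* at $i$ is any triple $(\tau,(\varphi_j)_{j\ne i},R)$ of real power series. It is *regular* if $\tau(0)>0$ and each $\varphi_j$ either vanishes identically or has $\varphi_j(0)>0$. The rows in (5) are regular. The *residual* of a row at a vector $w$ of power series on $C$ is

$$\Gamma(w):=sR-s\tau\,w(i)-\sum_{j\ne i}\varphi_j\,[w(i)-w(j)]. \tag{7}$$

**Lemma 2** *For the row (5) of $(i,a)$ and every $d\in D$, we have $\Gamma(w^d)=z\,G^d(i,a)$. In particular, the residual vanishes if $a=d(i)$.*

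*Proof:* Take action $a$ once and follow $d$ afterwards. With the normalization in (1), the value is $w^d(i)+zG^d(i,a)$. Splitting the rewards at time $T$ gives the same value as $sR+\sum_j\varphi_jw^d(j)$. Subtract $w^d(i)$ and use (6). □

The equations $\Gamma(w)=0$ are singular at $s=0$. The next lemma shows that regular rows may nevertheless be truncated without losing an order.

**Lemma 3** *Consider two systems, each with one regular row at every $i\in C$. Suppose that corresponding entries agree modulo $s^{n+1}$. If vectors $w$ and $\bar w$ of power series make all residuals of the first and the second system zero, respectively, then $w\equiv_n\bar w$.*

*Proof:* Denote the rows by $(\tau_i,\varphi_{ij},R_i)$ and $(\bar\tau_i,\bar\varphi_{ij},\bar R_i)$. Let $Q$ be the Markov generator on $C$ with off-diagonal rates $\varphi_{ij}(0)=\bar\varphi_{ij}(0)$. By regularity, both $\varphi_{ij}$ and $\bar\varphi_{ij}$ vanish identically when this rate is zero. Setting $s=0$ gives $Q\bar w|_{s=0}=0$, so $\bar w|_{s=0}$ is constant on each recurrent class of $Q$.

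For $y:=w-\bar w$, we have

$$\begin{aligned}s\tau_i\,y(i)+\sum_{j\ne i}\varphi_{ij}[y(i)-y(j)]={}&s(R_i-\bar R_i)-s(\tau_i-\bar\tau_i)\bar w(i)\\&-\sum_{j\ne i}(\varphi_{ij}-\bar\varphi_{ij})[\bar w(i)-\bar w(j)].\end{aligned}$$

The right-hand side is divisible by $s^{n+1}$. If $i$ is recurrent, it is divisible by $s^{n+2}$.

Suppose that the first nonzero coefficient $y_m$ of $y$ has $m\le n$. The coefficient of $s^m$ gives $Qy_m=0$, so $y_m$ is constant on each recurrent class. At a recurrent state $i$, the coefficient of $s^{m+1}$ then gives

$$\tau_i(0)\,y_m(i)=(Qy_{m+1})(i).$$

Averaging with the stationary distribution of the class shows that $y_m$ vanishes on the class. Together with $Qy_m=0$, this implies $y_m=0$, a contradiction. □

For $n=0$, Lemma 3 yields the classical transformation [13]. On the state space $C$, set $\tilde r(i,a)=R(0)/\tau(0)$ and $\tilde p_a(i,j)=\varphi_j(0)/\tau(0)$ for $j\ne i$, and put the remaining probability on $i$. By (2), the gaps of this model, multiplied by $\tau(0)$, are the residuals of the constant rows $(\tau(0),\varphi_j(0),R(0))$. Hence it is an exact 0th-order aggregation with $k$ states.

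This model need not preserve $D_1$. Take one retained state with two actions. Action $a$ pays 1 and stays. Action $b$ pays 2 and moves to a second state, which pays 0 and returns. Both gains are 1, and the biases at the retained state are $0$ and $1/2$. Only $b$ is bias optimal, but the transformation makes $a$ and $b$ identical.

## 4 The Aggregation Algorithm

Let $n\ge1$. We will attach to each retained state a line of $n$ states with exit rates $1,\ldots,n$, and one further state that carries a reward. The transforms of the delays along the line are

$$\psi_l:=\prod_{m=l}^n\frac m{m+s}\quad(1\le l\le n),\qquad\psi_{n+1}:=1.$$

Set $\chi_l:=(1-\psi_l)/s$.

**Lemma 4** *(a) The series $\chi_1,\ldots,\chi_n$ form a basis modulo $s^n$, and $1,\chi_1,\ldots,\chi_n$ form a basis modulo $s^{n+1}$.*

*(b) $z=\frac1n\sum_{l=1}^n\chi_l$.*

*Proof:* (a) Let $\Pi:=\prod_{m=1}^n(m+s)$, which is invertible as a power series. The polynomial $\Pi\psi_l$ has degree $l-1$, so $\psi_1,\ldots,\psi_{n+1}$ form a basis modulo $s^{n+1}$. The same is then true of $1,s\chi_1,\ldots,s\chi_n$, which proves the first claim. The polynomials $\Pi\chi_l$ are therefore independent, and they have degree at most $n-1$. Since $\Pi$ has degree $n$, the second claim follows.

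(b) From $(l+s)\psi_l=l\psi_{l+1}$ we get $(1+s)\psi_l=l\psi_{l+1}-(l-1)\psi_l$. Summing over $l\le n$ gives $\sum_{l\le n}\psi_l=nz$. Hence $\sum_l\chi_l=n(1-z)/s=nz$. □

By Lemma 4, every series close to $z$ is a *positive* combination of the $\chi_l$ modulo $s^n$. The change of clock in step 2 below makes all the delays of the original model nearly proportional to $z$.

The *$n$th-Order Aggregation Algorithm* has four steps. Steps 1 to 3 are applied to every pair $(i,a)$ with $i\in C$, using common constants $K$ and $\varepsilon>0$.

1. (Normalization) Starting from (5), replace $R$ by $R+K\tau$, and then multiply the whole row by $1+s/2$. Keep the notation $(\tau,\varphi_j,R)$ for the result. Choose $K$ so that $R(0)>0>R'(0)$ for all pairs.

2. (Change of clock) Set
$$u:=z+\varepsilon,\qquad\theta:=\varepsilon^2su,\qquad U:=\frac{R(0)+\varepsilon^2R'(0)\,sz}{R(\theta)},$$
and define the row
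$$\hat\tau:=\varepsilon^2u\,\tau(\theta)\,U,\qquad\hat\varphi_j:=\varphi_j(\theta)\,U,\qquad\hat R:=\varepsilon^2R(\theta)\,U. \tag{8}$$
Thus $\hat R=\xi+\kappa z$, where $\kappa:=-\varepsilon^4R'(0)>0$ and $\xi:=\varepsilon^2R(0)-\kappa$.

3. (Matching) For $j\ne i$, use Lemma 4 to define numbers $\alpha_{jl}$ by
$$\frac{\hat\varphi_j(0)-\hat\varphi_j}{s}\equiv_{n-1}\sum_{l=1}^n\alpha_{jl}\chi_l,\qquad\alpha_{j,n+1}:=\hat\varphi_j(0)-\sum_{l=1}^n\alpha_{jl}. \tag{9}$$
Then define $\gamma$ and $\alpha_{i1},\ldots,\alpha_{in}$ by
$$\hat\tau-\kappa z\equiv_n\gamma+\sum_{l=1}^n\Big(\sum_{j\in C}\alpha_{jl}\Big)\chi_l, \tag{10}$$
and set $\alpha_{i,n+1}:=0$. Choose $\varepsilon$ so that $\gamma>0$ and all $\alpha_{jl}\ge0$, for all pairs.

4. (Assembly) For each $j\in C$, add the states $(j,0),\ldots,(j,n)$, and write $(j,n+1)$ for $j$ itself. Assign rewards and transition rates as follows.
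   - For $1\le l\le n$, state $(j,l)$ has reward 0 and moves to $(j,l+1)$ at rate $l$.
   - State $(j,0)$ has reward 1 and moves to $j$ at rate 1.
   - Under action $a$, state $i\in C$ has reward $\xi/\gamma$. It moves to $(i,0)$ at rate $\kappa/\gamma$, and to $(j,l)$ at rate $\alpha_{jl}/\gamma$ for $j\in C$, $1\le l\le n+1$.

   Let $\Lambda$ exceed every total exit rate. The transition probabilities are the rates divided by $\Lambda$, with the remaining probability placed on a self-loop.

**Theorem 1** *For $n\ge1$, the constants $K$ and $\varepsilon$ can be chosen as required. The resulting MDP has $k(n+2)$ states and the following properties.*

*(a) It is an $n$th-order aggregation. In particular, $\tilde D_l=D_l$ for $0\le l\le n$.*

*(b) For $0\le l\le n-1$ and $d\in D_{l-1}$, the $l$th-bias policy iteration algorithm of [4] has the same improving actions in both models.*

*Proof:* We first justify the choices. After step 1,

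$$\tau(0)=E[T],\qquad\tau'(0)=-\tfrac12E[T^2],\qquad m_j:=-\varphi_j'(0)=E[T-\tfrac12;\,X_T=j].$$

Since $\tau(0)>0>\tau'(0)$, every large $K$ is suitable. Moreover,

$$m_j>0\ \text{ if }\varphi_j\ne0,\qquad\sum_{j\ne i}m_j\le\tau(0)-\tfrac12. \tag{11}$$

Fix $K$ and let $\varepsilon\to0$. The error terms below refer to the coefficients of $s^0,\ldots,s^n$. Since $\theta=\varepsilon^2sz+\varepsilon^3s$, we have $U(0)=1$ and $U=1+O(\varepsilon^3)$. Therefore $\hat\varphi_j(0)=\varphi_j(0)$, and

$$\hat\varphi_j=\varphi_j(0)-\varepsilon^2m_j\,sz+O(\varepsilon^3),\qquad\hat\tau-\kappa z=\varepsilon^2\tau(0)\,z+\varepsilon^3\tau(0)+O(\varepsilon^4).$$

For $j\ne i$ with $\varphi_j=0$, all the $\alpha_{jl}$ are zero. For the other $j\ne i$, Lemma 4 and (9) give

$$\alpha_{jl}=\frac{\varepsilon^2m_j}{n}+O(\varepsilon^3)\quad(l\le n),\qquad\alpha_{j,n+1}=\varphi_j(0)+O(\varepsilon^2).$$

Likewise, (10) gives

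$$\gamma=\varepsilon^3\tau(0)+O(\varepsilon^4),\qquad\alpha_{il}=\frac{\varepsilon^2}{n}\Big(\tau(0)-\sum_{j\ne i}m_j\Big)+O(\varepsilon^3)\quad(l\le n).$$

By (11), these numbers are positive for small $\varepsilon$. There are finitely many pairs $(i,a)$, so one $\varepsilon$ serves for all of them.

(a) Fix $d\in D$, and define on $C$

$$\hat w:=\frac{w^d\circ\theta+K}{u}.$$

Let $\hat\Gamma$ be the residual of the row (8). Adding $K$ to every component of $w$ and $K\tau$ to $R$ leaves (7) unchanged. Hence substitution and Lemma 2 give

$$\hat\Gamma(\hat w)=\frac Uu\cdot\frac{1+\theta/2}{1+\theta}\cdot\big(G^d(i,a)\circ\theta\big). \tag{12}$$

In particular, $\hat\Gamma(\hat w)=0$ when $a=d(i)$.

Next, let $W$ be $\tilde w^d$ evaluated at $s/\Lambda$. The gap (2) of the reduced model vanishes at the added states. This gives

$$W(j,l)=\psi_lW(j)\quad(1\le l\le n+1),\qquad W(j,0)=zW(j)+sz.$$

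Insert these expressions into the gap at $(i,a)$, and use $\psi_l=1-s\chi_l$. We obtain

$$\begin{aligned}\gamma\Lambda\,\tilde G^d(i,a)\big|_{s/\Lambda}={}&s(\xi+\kappa z)-s\Big[\gamma+\kappa z+\sum_{l=1}^n\sum_{j\in C}\alpha_{jl}\chi_l\Big]W(i)\\&-\sum_{j\ne i}\Big[\sum_{l=1}^{n+1}\alpha_{jl}\psi_l\Big][W(i)-W(j)].\end{aligned} \tag{13}$$

The right-hand side is the residual of a regular row. By (9) and (10), this row agrees modulo $s^{n+1}$ with the regular row (8). Since (13) vanishes for $a=d(i)$, Lemma 3 gives $W\equiv_n\hat w$ on $C$. That is,

$$\sum_l\tilde g_l^d(i)s^l\equiv_n\frac{K+\sum_lg_l^d(i)\,\theta(\Lambda s)^l}{u(\Lambda s)},\qquad i\in C. \tag{14}$$

None of $K$, $\theta$, $u$ and $\Lambda$ depends on $d$ or $i$, and $\theta(0)=0$. Hence (14) has the form (3), with

$$B_{ll}=\frac{[\Lambda\varepsilon^2(1+\varepsilon)]^l}{1+\varepsilon}>0.$$

Lemma 1 completes the proof of (a).

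(b) Since $W\equiv_n\hat w$, the series (12) and (13) agree modulo $s^{n+1}$ for every action $a$. The factor multiplying $G^d(i,a)\circ\theta$ in (12) is positive at $s=0$, and $\theta'(0)>0$. Thus, among the coefficients of $s^0,\ldots,s^n$, either both gaps vanish or their first nonzero coefficients have the same index and sign. For $l\le n-1$, this decides whether $a$ is improving. □

The construction is almost as small as possible.

**Theorem 2** *For every $k\ge1$ and $n\ge0$, there is an MDP with $k$ retained states, and at most $9k^2(n+1)^2$ actions per state, for which every $n$th-order aggregation has at least $k(n+1)$ states.*

The proof counts the independent parameters that each action contributes to the biases. It is given in Appendix A.

## 5 Exact Aggregations

We now require the biases to keep their values. Let $H$ be a positive integer such that

$$E[\,T\mid X_0=x,\ \text{first action }a,\ X_T=j\,]\le H \tag{15}$$

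for all $x\in S$, $a\in A_x$ and $j\in C$ for which $X_T=j$ has positive probability.

Fix $(i,a)$ with $i\in C$, and let $\mu_j(t):=P(T=t,\ X_T=j)$. By (15) and the Markov property at time $v$, each $\mu=\mu_j$ satisfies

$$\sum_{t>v}(t-v)\mu(t)\le H\sum_{t>v}\mu(t),\qquad v=0,1,\ldots. \tag{16}$$

In particular, if $\mu$ has mass beyond $v$, then it has an atom in $\{v+1,\ldots,v+H\}$. The next lemma, proved in Appendix B, allows us to shorten the tail of $\mu$.

**Lemma 5** *Let $\mu$ be a finite nonnegative measure on the positive integers satisfying (16), and let $m\ge1$. There is a nonnegative measure on $\{1,\ldots,64mH\}$ with the same moments of orders $0,\ldots,m$.*

**Theorem 3** *Under (15), for every $n\ge0$ there is an exact $n$th-order aggregation with at most $69\,k(n+1)H$ states, whatever the numbers of states and actions of the original MDP.*

*Proof:* We first match the passage times. For each $(i,a)$ and $j\in C$, keep $\mu_j$ unchanged on $\{1,\ldots,n+H\}$. The part beyond $n+H$, shifted back by $n+H$, again satisfies (16). Replace this part using Lemma 5 with $m=n+1$. We obtain a measure $\nu_j$ with the same moments of orders $0,\ldots,n+1$ as $\mu_j$. It is supported in $\{1,\ldots,L\}$, where

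$$L:=n+H+64(n+1)H\le65(n+1)H.$$

For each $j\in C$, build a deterministic line with zero rewards,

$$[j,L-1]\to[j,L-2]\to\cdots\to[j,1]\to[j,0]:=j.$$

These lines are shared by all actions. Let action $a$ at $i$ move to $[j,t-1]$ with probability $\nu_j(t)$. Then $\tilde\varphi_j\equiv_{n+1}\varphi_j$ for all $j$, and (6) gives $\tilde\tau\equiv_n\tau$.

Next, we match the rewards. Let $c:=\min\{n,H\}$, and let $J$ be a large constant. For each $j\in C$, $e\in\{1,\ldots,c\}$ and sign $\sigma$, add a copy of the segment from $[j,n+H-1]$ to $[j,e]$. The last state of the copy pays $\sigma J$ and moves to $[j,e-1]$, and its other states pay nothing. These copies are also shared by all actions. They add at most $2c(n+H)\le4nH$ states for each $j$.

Suppose that $t'\le n+H$ is an atom of $\mu_j$, and that $1\le e\le\min\{c,t'-1\}$. We may divert a small probability $\delta$ from $[j,t'-1]$ to its copy indexed by $(e,\sigma)$. This leaves the law of $(T,X_T)$ unchanged and adds $\sigma J\delta$ to the expected reward at time $t'-e$.

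For the given $(i,a)$, choose $j$ so that the supremum of the support of $\mu_j$ is largest. Let $t^*$ be the largest atom of $\mu_j$ not exceeding $n+H$, and set

$$\mathcal T:=\{0\}\cup\{t:\max\{1,t^*-n\}\le t<t^*\}.$$

For a positive $t\in\mathcal T$, the first atom $t'>t$ satisfies $t'\le t^*$ and $t'-t\le\min\{n,H\}$. So the expected reward at time $t$ can be set by a diversion. The reward at time 0 is $\tilde r(i,a)$, which is free. Thus, for large $J$, we can make $\tilde R$ any prescribed linear combination of the powers $z^{t+1}$, $t\in\mathcal T$.

If $T>n$ has positive probability, then $t^*>n$. In this case $\mathcal T$ has $n+1$ elements, and these powers form a basis modulo $s^{n+1}$. Otherwise $T\le t^*\le n$ almost surely and $\mathcal T=\{0,\ldots,t^*-1\}$, so $R$ is itself such a combination. In both cases we obtain $\tilde R\equiv_nR$. One large $J$ serves for the finitely many pairs $(i,a)$.

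By Lemmas 2 and 3, $\tilde w^d\equiv_nw^d$ on $C$ for every $d$. The number of states is at most $k(L+4nH)\le69\,k(n+1)H$. □

For $n=0$, we have seen that $k$ states suffice. From the first bias onwards, Theorem 3 is optimal up to a constant factor.

**Theorem 4** *For all integers $n\ge1$ and $k,H\ge2$, there is an MDP with $k$ retained states and at most three actions per state, satisfying (15), for which every exact $n$th-order aggregation has at least*

$$\Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac{n+1}2\Big\rfloor\Big\lfloor\frac H2\Big\rfloor\ \ge\ \frac{k(n+1)H}{27}$$

*states.*

*Proof:* Set $m:=\lfloor(n+1)/2\rfloor$ and $q:=\lfloor H/2\rfloor$. The MDP consists of $\lfloor k/2\rfloor$ disjoint modules, together with an absorbing retained state if $k$ is odd. Each module has two retained states, $x$ and $y$.

- At $x$, action $a_c$ pays $c$ and moves to $y$, for $c\in\{0,1\}$.
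- At $y$, two actions stay at $y$ and pay 0 and 1, respectively.
- A third action at $y$, called *return*, follows a line of uncontrolled states with zero rewards. At each of the steps $q,2q,\ldots,(m-1)q$, the process leaves for $x$ with probability $1/2$. At step $mq$, it does so surely.

Every mean passage time is at most $2q$, and every passage has a unique destination. Hence (15) holds. Now consider any exact $n$th-order aggregation.

We first show that the actions $a_c$ are unchanged in it. Use $a_c$ at $x$ and compare the two staying actions at $y$, with all other choices fixed. In the original model, the differences of the series (1) are 1 at $y$ and $z$ at $x$. By exactness and (4), the hitting time $T_y$ in the reduced model satisfies

$$\tilde E_x[z^{T_y};T_y<\infty]\equiv_nz.$$

Since $n\ge1$, this time is almost surely finite and has mean 1. So $a_c$ moves to $y$ surely, and $\tilde w(x)=sz\,\tilde r(x,a_c)+z\tilde w(y)$. Comparing with the same identity in the original model gives $\tilde r(x,a_c)=c$.

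Next, let $d$ use $a_0$ and *return* in every module. Let $h$ differ from $d$ by using $a_1$ at the state $x$ of one module. Put $F:=E_y^d[z^{T_x};T_x<\infty]$ and $\Delta:=w^h(x)-w^d(x)$, and define $\tilde F$ and $\tilde\Delta$ similarly. By (4) and the previous paragraph,

$$(1-zF)\Delta=sz=(1-z\tilde F)\tilde\Delta.$$

The constant term of $\Delta$ is $1/(1+E_y^d[T_x])>0$, and $\tilde\Delta\equiv_n\Delta$. Therefore

$$\tilde F-F=s\,(1/\Delta-1/\tilde\Delta)\equiv_{n+1}0.$$

Thus, in the reduced model, $T_x$ is almost surely finite from $y$ and has the original moments up to order $n+1\ge2m$. It follows that

$$\tilde E_y^d\prod_{l=1}^m(T_x-lq)^2=0.$$

Hence $T_x$ takes only the values $q,\ldots,mq$. By the Vandermonde determinant, their probabilities are the original ones.

Consequently there is a path of positive probability from $y$ that first reaches $x$ after $mq$ steps. It repeats no state, since a repetition would make $T_x$ unbounded. The state $x$ is recurrent under $d$, and so its recurrent class has more than $mq$ states.

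Finally, different modules give different recurrent classes. Indeed, suppose that the corresponding state $x'$ of another module belonged to the class of $x$. By (4), changing $d$ to $h$ would then change the gain at $x'$ in the reduced model. It does not do so in the original model, which contradicts exactness. The reduced model therefore has at least $\lfloor k/2\rfloor mq$ states. The last inequality of the theorem follows from $\lfloor v/2\rfloor\ge v/3$ for integers $v\ge2$. □

## 6 Discussions

We first compare the results with the semi-Markov approach. Forestier and Varaiya [7] and Cao, Ren, Bhatnagar, Fu and Marcus [3] reduce average performance problems to the chain embedded at a subset of states. Schweitzer [13] converts semi-Markov problems into ordinary MDPs with the same gains. Theorem 1 extends the combination of these two steps to every finite order, at the price of the map (3). The dependence of the expansion coefficients on finitely many moments goes back to Denardo [5], and Lemmas 2 and 3 are a version of that principle. What is added here is the realization of these data by a small ordinary MDP, together with the lower bounds.

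A second line of work matches the moments of a distribution by a phase-type distribution. Johnson and Taaffe [8] use mixtures of Erlang distributions, and Bobbio, Horváth and Telek [2] find minimal acyclic representations of three moments. Aldous and Shepp [1] prove that a continuous phase-type distribution with $N$ phases has squared coefficient of variation at least $1/N$. Theorem 4 shows that an obstruction of this kind is visible in the biases themselves, so it cannot be avoided by redesigning the actions or the rewards. Theorem 1 shows that a common change of clock removes it.

Other reductions impose different requirements. Lumping [9] is exact but needs special structure in the transition matrix. The linear reductions studied by Michel and Siegle [11] need not be stochastic, and the moment coupling of Zhang and Gurvich [15] is approximate. Our reduced models are stochastic and exist under the assumption of Section 2 alone. Their states are new objects and need not correspond to groups of original states.

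Several ingredients of the proofs are classical. The substitution $s\mapsto\theta(s)$ is a subordination, and Lemma 4 (b) reflects the representation of exponential order statistics as sums of independent exponential variables (see [6] for both). The last step of the algorithm is uniformization. Lemma 5 is in the spirit of the restricted range inequalities for weighted polynomials [10].

The results have some limits. Theorem 2 concerns the relation (3) for all policies, and gives no lower bound for reproducing only the sets $D_l$. Computing the rows (5) requires an analysis of the uncontrolled part, although this is done once for all policies. We have also not bounded the conditioning of the map (3), which may be poor when $\varepsilon$ is small.

## 7 Conclusion

Suppose that $k$ retained states of a finite MDP include its decision states and are reached from everywhere. Then the biases of all its policies at these states, up to order $n$, can be recovered from an MDP with at most $k(n+2)$ states through one triangular affine map. The worst case needs at least $k(n+1)$ states. Keeping the values of the biases costs a further factor of order $H$ in the worst case, as soon as $n\ge1$ and $k,H\ge2$.

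It remains to close the gap of $k$ states, to find the best trade-off between size and conditioning, and to study aggregations whose rows are estimated from a sample path.

## Appendix A

**The Proof of Theorem 2.**

Let $C=\{1,\ldots,k\}$, and give state 1 a set of $L:=9k^2(n+1)^2$ actions. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the numbers $g_l^d(1)$, with $d\in D$ and $l\le n$. We construct the MDP so that $\mathbb F$ has transcendence degree at least $Lk(n+1)$.

(a) Suppose that $k\ge2$. Each state $j\ge2$ has four actions: stay at $j$ with reward 0 or 1, and move to state 1 with reward 0 or 1. Each action at state 1 enters its own acyclic set of uncontrolled states. It pays freely chosen rewards at times $0,\ldots,n$ and nothing else before time $T$. The pair $(T,X_T)$ has a freely chosen positive distribution on $\{n+1,\ldots,2n+2\}\times\{2,\ldots,k\}$.

Fix one such action, with series (5), and set $\varphi:=\sum_{j\ge2}\varphi_j$. If each $j\ge2$ stays with reward $c_j$, then

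$$w(1)=sR+\sum_{j\ge2}c_j\varphi_j.$$

Hence the coefficients of each $\varphi_j$ up to $s^n$ belong to $\mathbb F$. If each $j\ge2$ moves to state 1 with reward $c$, then

$$w(1)=(R+cz\varphi)\,\frac{s}{1-z\varphi}.$$

Both $z\varphi$ and $s/(1-z\varphi)$ are invertible power series. Subtracting the cases $c=0$ and $c=1$ shows that the coefficients of $s/(1-z\varphi)$ up to $s^n$ belong to $\mathbb F$. Therefore so do those of $\varphi$ up to $s^{n+1}$, and those of $R$ up to $s^n$.

Consider the following elements of $\mathbb F$:

- the coefficients of $\varphi_2,\ldots,\varphi_k$ up to $s^n$, omitting $\varphi_2(0)$;
- the coefficient of $s^{n+1}$ in $\varphi$;
- the coefficients of $R$ up to $s^n$.

There are $k(n+1)$ of them. The powers $z^{n+1},\ldots,z^{2n+2}$ form a basis modulo $s^{n+2}$, and $z,\ldots,z^{n+1}$ form a basis modulo $s^{n+1}$. The only equality constraint on the distribution is $\varphi(0)=1$. Hence the listed numbers range over a nonempty open subset of $\mathbb R^{k(n+1)}$. We may therefore choose them algebraically independent over $\mathbb Q$, jointly for all $L$ actions.

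(b) Suppose that $k=1$. Let each action return to state 1 after exactly $n+1$ steps, with freely chosen rewards. Then $w(1)=R/\tau$, and its $n+1$ coefficients up to $s^n$ are arbitrary. Again we choose them algebraically independent for all actions.

(c) Consider an $n$th-order aggregation with $N$ states. It has at most $L+4N$ state-action pairs, and each pair is specified by $N-1$ probabilities and one reward. Its biases lie in the field generated by these data, since they are the Taylor coefficients of the rational function $s[(1+s)I-\tilde P_d]^{-1}\tilde r_d$. The map (3) is invertible and involves at most $(n+2)^2$ constants. Comparing transcendence degrees gives

$$Lk(n+1)\le N(L+4N)+(n+2)^2.$$

If $N\le k(n+1)-1$, then $L\le4N^2+(n+2)^2\le8k^2(n+1)^2$. This contradicts the choice of $L$. □

## Appendix B

**The Proof of Lemma 5.**

We must show that the moment vector of $\mu$ lies in the cone generated by the vectors $(1,t,\ldots,t^m)$, $1\le t\le64mH$. By Farkas' lemma, it suffices to prove that $\sum_tp(t)\mu(t)\ge0$ for every polynomial $p$ of degree at most $m$ that is nonnegative on $\{1,\ldots,64mH\}$.

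For $l\ge1$, define

$$I_l:=\{4H(l-1)+1,\ldots,4Hl\},\qquad M_l:=\sum_{t>4H(l-1)}\mu(t).$$

By (16) and Markov's inequality,

$$M_{l+1}\le\tfrac14M_l,\qquad\mu(I_l)\ge\tfrac34M_l. \tag{17}$$

In particular, all moments of $\mu$ are finite.

For $j=0,\ldots,m$, let $t_j$ minimize $p$ on $I_{2j+1}$, and put $p^*:=\max_jp(t_j)$. The polynomial $p$ is nonnegative on $I_1,\ldots,I_{16m}$, and it is at least $p^*$ throughout one of the windows $I_{2j+1}$. Hence (17) gives

$$\sum_{t\le64mH}p(t)\mu(t)\ge\tfrac34\,p^*M_{2m+1}. \tag{18}$$

The nodes satisfy $|t_j-t_{j'}|\ge4H|j-j'|$. For $t\in I_l$ with $l>16m$, we also have $|t-t_j|\le4Hl$. Lagrange interpolation at these nodes gives

$$|p(t)|\le p^*\sum_{j=0}^m\frac{l^m}{j!\,(m-j)!}=p^*\,\frac{2^ml^m}{m!}\le p^*\,2^m\mathrm e^{\,l}.$$

By (17), $\mu(I_l)\le4^{2m+1-l}M_{2m+1}$. Since $(\mathrm e/4)^{16}<1/400$ and $4\sum_{l\ge1}(\mathrm e/4)^l<9$, we obtain

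$$\sum_{t>64mH}|p(t)|\mu(t)\le4\cdot32^m\,p^*M_{2m+1}\sum_{l>16m}\Big(\frac{\mathrm e}4\Big)^l\le9\Big(\frac{32}{400}\Big)^mp^*M_{2m+1}\le0.72\,p^*M_{2m+1}.$$

Together with (18), this proves that $\sum_tp(t)\mu(t)\ge0$. □
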